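\documentclass[10pt]{amsproc}
\usepackage{amssymb,amsmath,amsthm,amsfonts,mathrsfs}

\newcommand{\luk}{\L u\-ka\-si\-e\-w\-icz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\relint}{\mathsf{ri}\,}
\newcommand{\relb}{\mathsf{rb}\,}
\newcommand{\conv}{\mathsf{co}}
\newcommand{\cl}{\mathsf{cl}\,}
\newcommand{\den}{{\rm den}}
\newcommand{\Snd}{{\rm Snd}}
\newcommand{\Fth}{{\rm Fth}}
\newcommand{\free}{{\bf F}}
\newcommand{\D}{\mathscr{D}_\Phi}
\newcommand{\K}{\mathscr{K}_\Phi}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\m}{\mathbf{m}}

\begin{document}

\title[Definable extensions of books]{Definable extensions of coherent and strictly coherent books on infinite-valued events}
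\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
T.~Flaminio characterized strictly coherent books on \luk\ events by their extendability to faithful states and, reading books as valuations, by provability in \luk\ logic. We ask whether the logic can also carry out the extension, that is, whether formulas in the given betting odds can price all the remaining events. For every finite set of events we determine the sets of books on which a single family of formulas yields an extending state, and those on which it yields a faithful one. The former can be done on all coherent books iff an affine monoid attached to the events is saturated. The latter can be done only on nowhere dense sets without rational books. Yet, if the monoid generates the group of integer points of its linear span, it can be done on every closed set of strictly coherent books which contains no rational book.
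\end{abstract}

\maketitle

\section{Introduction and motivation.}\label{sec:intro}

De Finetti's account of subjective probability \cite{deF} starts from a bookmaker who posts betting odds on finitely many events, and from a gambler who may stake any real amounts on them. The list of odds, or {\em book}, is {\em coherent} if no stakes make the bookmaker lose in every possible world. De Finetti's theorem identifies coherent books with the restrictions of finitely additive probabilities. Shimony \cite{Shi} and Kemeny \cite{Kem} asked for more: a book is {\em strictly coherent} if all stakes which make the bookmaker lose in some world make him gain in another. On boolean events, these books are the restrictions of the probabilities which vanish only on contradictions \cite{FHM}.

Both notions apply to a finite set $\Phi=\{f_1,\ldots,f_k\}$ of {\em \luk\ events}, i.e., of elements of the free $n$-generated MV-algebra $\free_n$. Mundici \cite{Mu06} proved that the coherent books on $\Phi$ are those which extend to a {\em state} of $\free_n$, and that they form a rational polytope $\D\subseteq[0,1]^k$. Flaminio \cite{Fla} then described the set $\K$ of strictly coherent books in three ways. It is the relative interior of $\D$. It consists of the books which extend to a {\em faithful} state, one which vanishes only at $0$. Finally, a book is itself a valuation of $k$ propositional variables $p_1,\ldots,p_k$, so that the coherence and the strict coherence of a rational book can be expressed through provability in \luk\ logic.

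The faithful state of \cite[Theorem 4.8]{Fla} is built one event at a time, and every new price is the result of a choice. Since the odds are truth values, one may try to leave these choices to the logic. The bookmaker would fix, for each event $g$, a formula $E_g(p_1,\ldots,p_k)$, and upon posting the book $\beta$ he would price $g$ by the truth value $E_g(\beta)$. We call such a family $E$ of formulas a {\em rule}. It is {\em sound} at $\beta$ if these prices form a state extending $\beta$, and {\em faithful} at $\beta$ if moreover this state is faithful. Our question is the following:
\begin{center}
{\em On which sets of books can a rule be sound, and on which can it be faithful?}
\end{center}
We answer it for every $n\geq1$, every finite $\Phi\subseteq\free_n$ and every set of books. The answer has three parts.
\vspace{.2cm}

\noindent{\em The arithmetic obstruction}: call {\em hole} a coherent book of denominator $q$ which extends to no state with values in $\{0,1/q,\ldots,1\}$. A set of books admits a sound rule iff it lies in a rational polyhedron of $\D$ without holes (Theorem \ref{thm:sound}). Hence a rule which is sound on all of $\D$ exists iff a certain affine monoid is saturated.
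\vspace{.2cm}

\noindent{\em The geometric obstruction}: a rule fails to be faithful at each rational book, and the failure spreads from points to segments, from segments to triangles, and so on. In Section \ref{sec:thin} we describe this process in terms of the polytope $\D$ alone, and we call {\em thin} the sets which it can be made to avoid. Our main result (Theorem \ref{thm:main}) says that there is no other obstruction: a set of books admits a faithful rule iff it is thin and it admits a sound one.
\vspace{.2cm}

\noindent{\em Category, measure and tangents}: the books at which a rule is faithful are always nowhere dense in $\D$. In contrast, under a lattice condition on $\Phi$, which we call {\em spanning}, every closed set of strictly coherent books without rational points admits a faithful rule. For $\dim\D\geq1$, a rule can then be faithful on a fraction of the volume of $\D$ as close to $1$ as we please, whereas without that condition this fraction is always $0$. For two-dimensional $\D$ without holes, and away from the boundary, the criterion becomes a condition on tangents (Section \ref{sec:size}).
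\vspace{.2cm}

To the best of our knowledge this question has not been considered before. The closest work is that of Kroupa and Marra \cite{KM} on states with values in an arbitrary MV-algebra, and that of Flaminio and Ugolini \cite{FU}, who study the algebras of McNaughton functions on the polytopes $\D$ and substitutions of compound probabilistic formulas for atomic ones. In their terms, a rule which is sound on $\D$ amounts to a state of $\free_n$ with values in the algebra of $\D$ which sends each $f_i$ to $p_i$. Holes and saturation are borrowed from the theory of affine monoids \cite{BG}. Rational tangents were brought into MV-algebra theory, for a different purpose, by Busaniche and Mundici \cite{BM}.

We begin by collecting what we need on regular complexes and states.

\section{Preliminaries.}\label{sec:prel}

We refer to \cite{CDM,Mu11} for MV-algebras. A {\em rational polyhedron} is a finite, possibly empty, union of simplexes with rational vertices. We write $\conv$, $\mathsf{cl}$, $\mathsf{ri}$ and $\mathsf{rb}$ for convex hull, closure, relative interior and relative boundary, and we let $\mathbb{N}=\{0,1,\ldots\}$.

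For a rational polyhedron $P$, let $\G(P)$ be the lattice-ordered group of continuous real functions on $P$ which are piecewise linear, with finitely many pieces having integer coefficients. Let $\G^+(P)$ be the set of its nonnegative members. We put $a^+=a\vee0$ and $Z(a)=a^{-1}(0)$. By McNaughton's theorem, $\free_n$ is the algebra of $[0,1]$-valued members of $\G([0,1]^n)$, and we identify formulas with the functions they define.

\subsection{Regular complexes and Schauder hats.}
For a rational point $x\in\mathbb{R}^m$, let $\den(x)$ be the least common denominator of its coordinates and let $\tilde x=\den(x)\langle x,1\rangle\in\mathbb{Z}^{m+1}$. If $a\in\G(P)$ and $x\in P$ is rational, then
$$a[x]=\den(x)\cdot a(x)$$
is an integer. A rational simplex is {\em regular} if the vectors $\tilde v$, for $v$ a vertex, are part of a basis of $\mathbb{Z}^{m+1}$. A {\em regular complex of $P$} is a triangulation $\Delta$ of $P$ by regular simplexes, and $V(\Delta)$ is its set of vertices. It {\em linearizes} $a$ if on each of its simplexes $a$ agrees with an affine polynomial with integer coefficients. The following facts are standard, see \cite[Chapters 2 and 3]{Mu11} and \cite[\S2]{Cab}.

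\begin{lem}\label{lem:std}
Let $P\subseteq[0,1]^m$ be a rational polyhedron.
\begin{enumerate}
\item $P$ has a regular complex. Given finitely many functions of $\G(P)$ and finitely many rational polyhedra contained in $P$, every regular complex of $P$ has a regular subdivision which linearizes the functions and in which each of the polyhedra is a union of simplexes.
\item Let $v$ be a vertex of a regular complex $\Delta$ of $P$. The {\em Schauder hat} $h_v$, which is affine on each simplex, equals $1/\den(v)$ at $v$ and vanishes at the other vertices, belongs to $\G(P)$ and is linearized by $\Delta$.
\item The {\em Farey blow-up} of an edge $\conv(v,v')$ of a regular complex, i.e., the stellar subdivision at the point $w$ with $\tilde w=\tilde v+\tilde v'$, is a regular complex.
\item The sets $Z(a)$, for $a\in\G^+(P)$, are exactly the rational polyhedra contained in $P$.
\item Every $[0,1]$-valued member of $\G(P)$ is the restriction of a member of $\free_m$.
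\end{enumerate}
\end{lem}

Unlike those of \cite{Fla}, our hats are not normalized. If $\Delta$ linearizes $a$ and $x$ is rational, then
\begin{equation}\label{eq:hats}
a=\sum_{v\in V(\Delta)}a[v]\,h_v\qquad\mbox{and}\qquad a[x]=\sum_{v\in V(\Delta)}a[v]\,h_v[x].
\end{equation}
Further, if $a,b\in\G^+(P)$ and $Z(a)\subseteq Z(b)$, then $b\leq ca$ for some constant $c$. Indeed, it suffices to secure this inequality at the vertices of a complex linearizing $a$ and $b$.

\subsection{Books, states and weights.}
A {\em state} of $\free_n$ is a map $s:\free_n\to[0,1]$ with $s(1)=1$ and $s(g\oplus h)=s(g)+s(h)$ whenever $g\odot h=0$. It extends uniquely to a positive group homomorphism $\G([0,1]^n)\to\mathbb{R}$, see \cite{Mu95}.

Throughout the paper $n\geq1$, $\Phi=\{f_1,\ldots,f_k\}\subseteq\free_n$, and books are points of $[0,1]^k$. We fix a regular complex $\Delta_0$ of $[0,1]^n$ which linearizes $\Phi$, and we put $V=V(\Delta_0)$. For rational $x\in[0,1]^n$ and for $T\subseteq V$, let
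$$\m_x=\langle f_1[x],\ldots,f_k[x],\den(x)\rangle\in\mathbb{Z}^{k+1},\qquad \m_T=\sum_{v\in T}\m_v.$$
Let $M_\Phi$ be the additive monoid, and $C_\Phi$ the convex cone, generated by $\{\m_v\mid v\in V\}$. By \eqref{eq:hats}, $M_\Phi$ contains every $\m_x$, so it does not depend on $\Delta_0$. We say that real numbers $(e_v)_{v\in V}$ are {\em weights for $\beta$} if
$$e_v\geq0\ \mbox{ for all }v\in V\qquad\mbox{and}\qquad\sum_{v\in V}e_v\m_v=\langle\beta,1\rangle.$$

\begin{lem}\label{lem:weights}
If a state $s$ extends $\beta$, then $(s(h_v))_{v\in V}$ are weights for $\beta$. If $(e_v)_{v\in V}$ are weights for $\beta$, then $g\mapsto\sum_{v}e_v\,g[v]$ is a state extending $\beta$.
\end{lem}
\begin{proof}
For the first claim, apply $s$ to the expansions \eqref{eq:hats} of $f_1,\ldots,f_k,1$. The map in the second claim is a convex combination of evaluations at the vertices, with coefficients $e_v\den(v)$, and it sends $f_i$ to $\beta_i$.
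\end{proof}

Thus $C_\Phi$ is the cone over $\D\times\{1\}$. Choose linear forms $\ell_1,\ldots,\ell_l$ on $\mathbb{R}^{k+1}$ with integer coefficients, one for each facet of $C_\Phi$, which are nonnegative on $C_\Phi$ and vanish there exactly on that facet. (If $\D$ is a point, the only facet is $\{0\}$.) Put
$$\delta(\beta)=\min_i\ell_i(\beta,1)\qquad\mbox{and}\qquad L=\max_i\ell_i(\m_V).$$
Then $\delta\in\G^+(\D)$ and $Z(\delta)=\relb\D$. By \cite[Theorem 3.4]{Fla}, $\K=\relint\D$ is the set where $\delta>0$.

\begin{lem}\label{lem:delta}
Let $(e_v)_{v\in V}$ be weights for $\beta$. Then:
\begin{enumerate}
\item $\min_v e_v\leq\delta(\beta)$;
\item For each $i$ there is $v\in V$ such that $\ell_i(\m_v)>0$ and $\delta(\beta)\leq Le_v$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\ell_i(\beta,1)=\sum_ve_v\ell_i(\m_v)$, where the $\ell_i(\m_v)$ are natural numbers, not all zero, whose sum is at most $L$. This gives (1). For (2), take $v$ with $e_v$ largest among those with $\ell_i(\m_v)>0$.
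\end{proof}

\section{An arithmetic characterization of definable extensions.}\label{sec:sound}

\begin{definition}
A {\em rule} for $\Phi$ is a map $E:g\in\free_n\mapsto E_g\in\free_k$. It is {\em sound} at the book $\beta$ if $g\mapsto E_g(\beta)$ is a state extending $\beta$, and {\em faithful} at $\beta$ if this map is a faithful state extending $\beta$. We denote the sets of such books by $\Snd(E)$ and $\Fth(E)$. The rule is sound (faithful) {\em on $X$} if it is so at each $\beta\in X$.
\end{definition}

Clearly $\Fth(E)\subseteq\Snd(E)\subseteq\D$. We do not require $E$ to be computable.

\begin{definition}
A rational book $\beta\in\D$ with $\den(\beta)=q$ is a {\em hole} if it extends to no state with values in $\{0,1/q,\ldots,1\}$. We say that $\Phi$ is {\em saturated} if $M_\Phi=C_\Phi\cap\mathbb{Z}^{k+1}$, and {\em spanning} if the group generated by $M_\Phi$ contains all integer points of the linear span of $M_\Phi$.
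\end{definition}

By Lemma \ref{lem:weights}, a rational $\beta\in\D$ is a hole iff $\tilde\beta\notin M_\Phi$. Every integer point of $C_\Phi$ is a natural multiple of some such $\tilde\beta$. Hence $\Phi$ is saturated iff it has no holes.

\begin{thm}\label{thm:sound}
For every $X\subseteq\D$ the following conditions are equivalent:
\begin{enumerate}
\item Some rule is sound on $X$;
\item There are $e_v\in\G^+(\D)$, for $v\in V$, such that $(e_v(\beta))_{v\in V}$ are weights for $\beta$ whenever $\beta\in X$;
\item $X$ is contained in a rational polyhedron $P\subseteq\D$ without holes.
\end{enumerate}
\end{thm}
\begin{proof}
$(1)\Leftrightarrow(2)$. Given $E$, let $e_v$ be the restriction of $E_{h_v}$ to $\D$. Given the $e_v$, let $E_g\in\free_k$ extend $1\wedge\sum_vg[v]e_v$. In both cases Lemma \ref{lem:weights} applies.
\vspace{.2cm}

\noindent$(2)\Rightarrow(3)$. The set $P$ of all $\beta\in\D$ with $\sum_ve_v(\beta)\m_v=\langle\beta,1\rangle$ is a rational polyhedron containing $X$. For rational $\beta\in P$ we have $\tilde\beta=\sum_ve_v[\beta]\m_v\in M_\Phi$.
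\vspace{.2cm}

\noindent$(3)\Rightarrow(2)$. Take a regular complex of $\D$ in which $P$ is a union of simplexes. For each of its vertices $\gamma\in P$ write $\tilde\gamma=\sum_vc_{\gamma v}\m_v$ with $c_{\gamma v}\in\mathbb{N}$, and let $e_v=\sum_\gamma c_{\gamma v}h_\gamma$. The maps $\beta\mapsto\sum_ve_v(\beta)\m_v$ and $\beta\mapsto\langle\beta,1\rangle$ are affine on each simplex and agree at the vertices in $P$. Hence they agree on $P$.
\end{proof}

Let $B$ be the finite set of integer points of the form $\sum_vr_v\m_v$ with $0\leq r_v\leq1$. Splitting coefficients into their integer and fractional parts gives
\begin{equation}\label{eq:B}
C_\Phi\cap\mathbb{Z}^{k+1}=M_\Phi+B.
\end{equation}

\begin{cor}\label{cor:saturated}
Some rule is sound at every coherent book on $\Phi$ iff $\Phi$ is saturated. This condition is decidable from formulas for $f_1,\ldots,f_k$.
\end{cor}
\begin{proof}
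Apply Theorem \ref{thm:sound} to $X=\D$. The complex $\Delta_0$ can be computed \cite{Mu06}, and by \eqref{eq:B} it remains to test whether $B\subseteq M_\Phi$. This is a finite search, because each $\m_v$ has a positive last coordinate.
\end{proof}

\begin{example}
The set $\{x,y,x\oplus y\}$ of \cite[Example 3.3]{Fla} is saturated. It is linearized by a complex with vertices $\langle0,0\rangle,\langle1,0\rangle,\langle0,1\rangle,\langle1,1\rangle$, and the corresponding weights are
$$1-p_3,\qquad p_3-p_2,\qquad p_3-p_1,\qquad p_1+p_2-p_3.$$
Now replace $x\oplus y$ by $|x-y|$. Since $2(x\vee y)=x+y+|x-y|$, every state extending the strictly coherent book $\langle1/2,1/2,1/2\rangle$ gives $x\vee y$ the value $3/4$. So this book is a hole, and no rule is sound at it. The new set is not even spanning: its polytope is three-dimensional, while the first three coordinates of each $\m_v$ have an even sum.
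\hfill$\Box$
\end{example}

\begin{cor}\label{cor:graph}
Let $H$ be a graph on $\{1,\ldots,n\}$ without isolated vertices. Let $\Phi$ consist of the variables $x_i$ and of the events $x_i\wedge x_j$ for $ij$ an edge of $H$. Then $\Phi$ is spanning, and some rule is sound on $\D$ iff $H$ has no $K_4$ minor.
\end{cor}
\begin{proof}
Let $\Delta_0$ be the triangulation of the cube given by the orderings of the coordinates. Then $V=\{0,1\}^n$, and $\m_v$ lists the $v_i$, the products $v_iv_j$ along edges, and $1$. The vectors $\m_v$ such that $v$ has at most two nonzero entries already generate the group $\mathbb{Z}^{k+1}$. So $\Phi$ is spanning, and it is saturated iff $M_\Phi$ is {\em normal}, i.e., equal to the intersection of its cone with its group.

The {\em marginal semigroup} of $H$ has one generator for each $v\in\{0,1\}^n$. This lists, for each edge $ij$, the four products of $v_i$ or $1-v_i$ with $v_j$ or $1-v_j$. That generator and $\m_v$ are linear functions of each other, so the two monoids are isomorphic. By Sullivant's theorem \cite{Sul}, the marginal semigroup is normal iff $H$ has no $K_4$ minor.
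\end{proof}

We will also need to know where the holes lie. The first claim below is a standard argument on affine monoids, see \cite[Chapter 2]{BG}.

\begin{lem}\label{lem:holes}
\begin{enumerate}
\item If $\Phi$ is spanning and $\varepsilon>0$, only finitely many holes $\beta$ satisfy $\delta(\beta)\geq\varepsilon$.
\item If $\Phi$ is not spanning, every rational polyhedron $P\subseteq\D$ without holes has dimension less than $\dim\D$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Each $b\in B$ is an integer combination of the $\m_v$. Hence there is $N\in\mathbb{N}$ with $N\m_V+B\subseteq M_\Phi$, and \eqref{eq:B} gives $N\m_V+(C_\Phi\cap\mathbb{Z}^{k+1})\subseteq M_\Phi$. If $\den(\beta)\delta(\beta)\geq NL$, all the $\ell_i$ are nonnegative at $\tilde\beta-N\m_V$. This point then lies in $C_\Phi$, whence $\tilde\beta\in M_\Phi$. So the holes in question have denominator less than $NL/\varepsilon$.
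\vspace{.2cm}

\noindent(2) Otherwise $P$ contains a regular simplex of dimension $\dim\D$. The vectors $\tilde\gamma$ of its vertices lie in $M_\Phi$, span the same linear space as $M_\Phi$, and are part of a basis of $\mathbb{Z}^{k+1}$. Hence $\Phi$ is spanning.
\end{proof}

\section{Halving sequences and absorbing families.}\label{sec:thin}

Below every nonzero event lies a nonzero event which is at most half as large, and a faithful rule must give both a positive price. Functions with integer coefficients cannot be halved indefinitely without acquiring new zeros. In this section we determine which zeros they must acquire.

\begin{definition}
A {\em halving sequence} is a sequence $u_0,u_1,\ldots\in\G^+(\D)$ such that $u_0$ vanishes on $\relb\D$ and $2u_{j+1}\leq u_j$ for all $j$.
\end{definition}

\begin{definition}\label{def:abs}
A family $\I$ of rational polyhedra contained in $\D$ is {\em absorbing} if it satisfies the following conditions:
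\begin{itemize}
\item[$(a1)$] $\I$ is closed under finite unions and under passing to rational subpolyhedra;
\item[$(a2)$] $\relb\D\in\I$, and $\{\gamma\}\in\I$ for every rational $\gamma\in\D$;
\item[$(a3)$] If $S\subseteq\D$ is a rational $r$-simplex, $r\geq1$, and a facet $F$ of $S$ belongs to $\I$, then $F$ is covered by finitely many $r$-simplexes which are contained in $S$ and belong to $\I$.
\end{itemize}
We write $|\I|$ for the union of the members of $\I$. A set $X\subseteq\D$ is {\em thin} if $X\cap|\I|=\emptyset$ for some absorbing family $\I$.
\end{definition}

Notice that this definition refers neither to denominators nor to the events, except through the polytope $\D$.

\begin{lem}\label{lem:spread}
Let $(u_j)$ be a halving sequence. Then the rational polyhedra contained in some $Z(u_j)$ form an absorbing family.
\end{lem}
\begin{proof}
The sets $Z(u_j)$ increase with $j$, which gives $(a1)$. For rational $\gamma$, the natural numbers $u_j[\gamma]$ are at least halved at each step, so they are eventually $0$. This gives $(a2)$.

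Let $S$ and $F$ be as in $(a3)$, say $F\subseteq Z(u_i)$. Let $w$ be the vertex of $S$ opposite to $F$, and let $t$ be the affine function on $S$ which is $0$ on $F$ and $1$ at $w$. Checking at the vertices of a complex of $S$ which linearizes $u_i$, we see that $u_i$ is bounded on $S$ by a multiple of $t$. Hence, for $j$ large, $u_j\leq ct$ on $S$ with $c<1/\den(w)$.

Take a regular complex of $S$ which linearizes $u_j$. Its $r$-simplexes having a facet in $F$ cover $F$. Let $T$ be one of them, and let $\ell$ be an affine polynomial with integer coefficients which agrees with $u_j$ on $T$. Since $\ell$ vanishes on the affine hull of $F$, we have $\ell=\ell(w)t$ on $S$. Evaluating on $T$ gives $0\leq\ell(w)\leq c$. But $\den(w)\ell(w)$ is an integer, so $\ell(w)=0$ and $T\subseteq Z(u_j)$.
\end{proof}

The next lemma is the key step. It shows that the zeros demanded by $(a2)$ and $(a3)$ are enough to halve a function.

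\begin{lem}\label{lem:halve}
Let $\I$ be an absorbing family and let $a\in\G^+(\D)$ satisfy $Z(a)\in\I$. Then there is $b\in\G^+(\D)$ such that $2b\leq a$ and $Z(b)\in\I$.
\end{lem}
\begin{proof}
Consider regular complexes of $\D$ which linearize $a$. Call a simplex of such a complex {\em critical} if $a[v]=1$ at one of its vertices and $a[v]=0$ at all the others. Call it {\em bad} if it is critical and does not belong to $\I$. By $(a2)$, a bad simplex $S$ has positive dimension. Further, $F_S=S\cap Z(a)$ is a facet of $S$, and it belongs to $\I$.
\vspace{.2cm}

\noindent{\em Claim 1. Let $\nabla'$ be a regular subdivision of $\nabla$ and let $S'\in\nabla'$ be bad. Then the smallest simplex $S\in\nabla$ containing $S'$ is bad.}

Sum the second identity of \eqref{eq:hats}, written for the hats of $\nabla$, over the vertices $w$ of $S'$. We obtain $1=\sum_vc_va[v]$, where $v$ ranges over the vertices of $S$ and $c_v=\sum_wh_v[w]$. By the minimality of $S$, each $c_v$ is a positive integer. Therefore $S$ is critical. Since $S'\notin\I$, also $S\notin\I$.
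\vspace{.2cm}

\noindent{\em Claim 2. Each $\nabla$ has a regular subdivision $\nabla'$ such that, in Claim 1, always $\dim S'<\dim S$.}

For each bad $S\in\nabla$, cover $F_S$ as in $(a3)$ and let $Q_S\in\I$ be the union of the covering simplexes. Choose $\nabla'$ so that all these covering simplexes are unions of simplexes of $\nabla'$. Suppose that $S'$ and $S$ are as in Claim 1 and have the same dimension $r$. Then $F_{S'}$ is an $(r-1)$-simplex of $\nabla'$ contained in $F_S$. The polyhedron $Q_S$ contains $F_S$ and is a union of $r$-simplexes of $\nabla'$. One of them contains the barycenter of $F_{S'}$, and so it has $F_{S'}$ as a facet. As $F_{S'}\subseteq\relb S$, only one $r$-simplex of $\nabla'$ inside $S$ has this facet, namely $S'$. Thus $S'\subseteq Q_S$, against $S'\notin\I$.
\vspace{.2cm}

Each application of Claim 2 lowers the largest dimension of a bad simplex, so we reach a complex without bad simplexes. Now blow up, one at a time, the edges whose endpoints both satisfy $a[v]=1$. The new vertex $w$ has $a[w]=2$, so each Farey blow-up removes one such edge and creates none. We end with a complex $\nabla$ which has no such edges and, by Claim 1, no bad simplexes. Put
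$$b=\sum_{v\in V(\nabla)}\lfloor a[v]/2\rfloor\,h_v.$$
Then $0\leq2b\leq a$, and $Z(b)$ is the union of the simplexes of $\nabla$ with $a[v]\leq1$ at every vertex. In such a simplex at most one vertex has $a[v]=1$. So the simplex is critical or contained in $Z(a)$, and in either case it belongs to $\I$.
\end{proof}

\begin{prop}\label{prop:thin}
For every $U\subseteq\D$ the following conditions are equivalent:
\begin{enumerate}
\item $U=\bigcup_jZ(u_j)$ for some halving sequence $(u_j)$;
\item $U=|\I|$ for some absorbing family $\I$.
\end{enumerate}
\end{prop}
\begin{proof}
$(1)\Rightarrow(2)$ follows from Lemma \ref{lem:spread}.
\vspace{.2cm}

\noindent$(2)\Rightarrow(1)$. List the countably many members of $\I$ as $P_0=\relb\D,P_1,\ldots$, repetitions being allowed. Pick $z_j\in\G^+(\D)$ with $Z(z_j)=P_j$. Let $u_0=z_0$, and obtain $u_{j+1}$ by applying Lemma \ref{lem:halve} to $u_j\wedge z_{j+1}$. This is a halving sequence, and $P_j\subseteq Z(u_j)\in\I$ for all $j$.
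\end{proof}

Finally, a sequence which halves only on a part of $\D$ can be corrected elsewhere.

\begin{lem}\label{lem:correct}
Let $Y\subseteq\D$ and let $t_0,t_1,\ldots\in\G^+(\D)$ satisfy $t_0\leq\delta$ and $2t_{j+1}\leq t_j$ on $Y$. Then there is a halving sequence $(u_j)$ with $u_j=t_j$ on $Y$ for all $j$.
\end{lem}
\begin{proof}
Put $u_0=t_0\wedge\delta$ and $u_{j+1}=t_{j+1}\wedge(u_j-t_{j+1})^+$. For real numbers $t,u\geq0$ we have $\min\{t,(u-t)^+\}\leq u/2$, and this minimum equals $t$ when $2t\leq u$. The claim follows by induction.
\end{proof}

\section{Strict coherence, faithful states and definability.}\label{sec:faith}

We first show that every rule meets the obstruction of the previous section.

\begin{prop}\label{prop:nec}
For every rule $E$ there is an absorbing family $\I$ such that $\Fth(E)=\Snd(E)\setminus|\I|$.
\end{prop}
\begin{proof}
Let $0\neq g\in\free_n$. On some nonempty open set $g$ is bounded away from $0$, and that set contains rational points of arbitrarily large denominator. So $g[x]\geq2$ for some rational $x$. On a regular complex which linearizes $g$ and has $x$ as a vertex, put $g'=\sum_v\lfloor g[v]/2\rfloor h_v$. Then $0\neq g'\in\free_n$ and $2g'\leq g$.

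Enumerate the nonzero events as $g_0,g_1,\ldots$, and define finite sets of nonzero events by
$$A_0=\{h_v\mid v\in V\},\qquad A_{j+1}=\{g'\mid g\in A_j\}\cup\{g_j\},$$
where the hats in $A_0$ are those of $\Delta_0$. Let $t_j$ be the restriction to $\D$ of $\bigwedge_{g\in A_j}E_g$.

Let $\beta\in\Snd(E)$. Then $2E_{g'}(\beta)\leq E_g(\beta)$ for all $g\neq0$, whence $2t_{j+1}(\beta)\leq t_j(\beta)$. By Lemmas \ref{lem:weights} and \ref{lem:delta} (1), $t_0(\beta)\leq\delta(\beta)$. Further, $\beta\in\Fth(E)$ iff $t_j(\beta)>0$ for all $j$. It remains to apply Lemma \ref{lem:correct} with $Y=\Snd(E)$, and then Proposition \ref{prop:thin}.
\end{proof}

Conversely, every absorbing family is realized by a rule. Step 2 below follows the plan of the inductive construction in \cite[\S4]{Fla}, with all books treated at once and all choices dictated by a halving sequence.

\begin{prop}\label{prop:suff}
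Let $P\subseteq\D$ be a rational polyhedron without holes and let $\I$ be an absorbing family. Then there is a rule $E$ which is sound on $P$ and satisfies $\Fth(E)\cap P=P\setminus|\I|$.
\end{prop}
\begin{proof}
By Theorem \ref{thm:sound} there are $e_v\in\G^+(\D)$ giving weights for each $\beta\in P$. By Proposition \ref{prop:thin} there is a halving sequence $(u_j)$ with $\bigcup_jZ(u_j)=|\I|$.
\vspace{.2cm}

\noindent{\em Step 1. There are an index $j_0$ and functions $e_v^0\in\G(\D)$ which give weights for each $\beta\in P$ and satisfy $e_v^0\geq u_{j_0}$ on $P$.}

Let $\mathcal{T}$ be the family of all $T\subseteq V$ such that $\ell_i(\m_T)>0$ for every $i$. For $T\in\mathcal{T}$ and a small rational $\varepsilon>0$, the rational point $\m_T-\varepsilon\m_V$ lies in $C_\Phi$. So it is a nonnegative rational combination of the $\m_v$. Clearing denominators, we find integers $N\geq1$ and $c_{Tv}\geq1$ with
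\begin{equation}\label{eq:relation}
N\m_T=\sum_{v\in V}c_{Tv}\m_v\qquad\mbox{for all }T\in\mathcal{T}.
\end{equation}
Let $K=N\cdot\#\mathcal{T}$. Since $Z(\delta)\subseteq Z(u_0)$, the function $u_0$ is bounded by a multiple of $\delta$. We may thus choose $j_0$ so that $u=u_{j_0}$ satisfies $L(K+1)u\leq\delta$. Define
$$b_T=u\wedge\Big(\bigwedge_{v\in T}e_v-Ku\Big)^+,\qquad
e^0_v=\Big(e_v-N\sum_{T\in\mathcal{T},\,v\in T}b_T\Big)+\sum_{T\in\mathcal{T}}c_{Tv}b_T.$$
By \eqref{eq:relation}, $\sum_ve^0_v\m_v=\sum_ve_v\m_v$.

The first summand of $e^0_v$ is nonnegative. Indeed, at a point where $b_T>0$ for some $T\ni v$, we have $e_v>Ku\geq N\sum_Tb_T$. At any other point this summand equals $e_v$.

The second summand is at least $u$ at each $\beta\in P$. Indeed, choosing one vertex for each $i$ as in Lemma \ref{lem:delta} (2), we get a set $T\in\mathcal{T}$ with $e_v(\beta)\geq\delta(\beta)/L\geq(K+1)u(\beta)$ for all $v\in T$. For this $T$ we have $b_T(\beta)=u(\beta)$.
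\vspace{.2cm}

\noindent{\em Step 2. Construction of the rule.}

By Lemma \ref{lem:std} (1) there are regular complexes $\Delta_0,\Delta_1,\ldots$ of $[0,1]^n$, each subdividing the previous one and having some new vertex, such that every event is linearized by some $\Delta_i$. Let $V_i=V(\Delta_i)$. We define indices $j_0<j_1<\cdots$ and functions $e_v^i\in\G(\D)$, for $v\in V_i$, so that
\begin{equation}\label{eq:inv}
e_v^i\geq u_{j_i}\quad\mbox{on }P.
\end{equation}
Step 1 is the case $i=0$. Given stage $i$, let $W=V_{i+1}\setminus V_i$. For $v\in V_i$ let $n_v=\sum_{w\in W}h_v[w]$, where $h_v$ is the hat of $\Delta_i$. Choose $j_{i+1}>j_i$ with $2^{j_{i+1}-j_i}\geq1+\max_vn_v$, and put
$$e_w^{i+1}=u_{j_{i+1}}\quad(w\in W),\qquad e_v^{i+1}=e_v^i-n_vu_{j_{i+1}}\quad(v\in V_i).$$
Then \eqref{eq:inv} holds at stage $i+1$. If $\Delta_i$ linearizes $g$, then $\sum_{w\in W}g[w]=\sum_{v\in V_i}n_vg[v]$ by \eqref{eq:hats}, and therefore
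$$\sum_{v\in V_{i+1}}g[v]\,e_v^{i+1}=\sum_{v\in V_i}g[v]\,e_v^i.$$
So the right-hand side is the same function $R_g\in\G(\D)$ for all $i$ such that $\Delta_i$ linearizes $g$. Let $E_g\in\free_k$ extend $1\wedge R_g^+$.
\vspace{.2cm}

\noindent{\em Step 3. Verification.}

Let $\beta\in P$. The map $g\mapsto R_g(\beta)$ is nonnegative by \eqref{eq:inv}. It is additive, because any two events are linearized by a common $\Delta_i$. Computing at stage $0$ gives $R_1(\beta)=1$ and $\langle R_{f_1}(\beta),\ldots,R_{f_k}(\beta)\rangle=\beta$. So this map is a state extending $\beta$. In particular $E_g(\beta)=R_g(\beta)$, and $E$ is sound at $\beta$.

Suppose $\beta\notin|\I|$. A nonzero event $g$, linearized by $\Delta_i$, has $g[v]\geq1$ for some $v\in V_i$. Hence $R_g(\beta)\geq u_{j_i}(\beta)>0$, and $E$ is faithful at $\beta$. Suppose instead $\beta\in|\I|$. Then $u_{j_{i+1}}(\beta)=0$ for some $i$. This number is the price of the hat of $\Delta_{i+1}$ at a new vertex, so $E$ is not faithful at $\beta$.
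\end{proof}

We can now state the main result of the paper.

\begin{thm}\label{thm:main}
Let $\Phi$ be a finite subset of $\free_n$, $n\geq1$, and let $X\subseteq\D$. Then the following conditions are equivalent:
\begin{enumerate}
\item Some rule is faithful on $X$;
\item $X$ is thin and some rule is sound on $X$;
\item $X$ is thin and is contained in a rational polyhedron $P\subseteq\D$ without holes.
\end{enumerate}
Further, if $\Phi$ is saturated, then the sets $\Fth(E)$, for $E$ sound on $\D$, are exactly the sets $\D\setminus|\I|$, for $\I$ an absorbing family.
\end{thm}
\begin{proof}
$(1)\Rightarrow(2)$ follows from Proposition \ref{prop:nec}, $(2)\Rightarrow(3)$ from Theorem \ref{thm:sound}, and $(3)\Rightarrow(1)$ from Proposition \ref{prop:suff}. For the last claim use the two propositions with $P=\D$.
\end{proof}

\begin{remark}\label{rem:division}
Both obstructions are due to integer coefficients. Suppose that the $E_g$ may have rational coefficients, as in Rational \luk\ logic \cite{Ger}. Choosing rational weights at the vertices of a rational triangulation of $\D$ and interpolating, we obtain weights $e_v$ on all of $\D$. Steps 1--3 above, with $u_j=\delta/2^j$, then give for every $\Phi$ a rule which is sound on $\D$ and faithful on all of $\K$.
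\end{remark}

\section{Category, measure and tangents.}\label{sec:size}

Each strictly coherent book has a faithful extension, but no rule finds one for a dense set of books.

\begin{cor}\label{cor:nowhere}
For every $\Phi$ and every rule $E$, the set $\Fth(E)$ is contained in $\K$, has no rational point, and is nowhere dense in $\D$.
\end{cor}
\begin{proof}
Let $\I$ be as in Proposition \ref{prop:nec}. The first two claims follow from $(a2)$. Let $d=\dim\D$. Each nonempty relatively open subset of $\D$ contains a rational $d$-simplex $\conv(\gamma_0,\ldots,\gamma_d)$. We show by induction that $\conv(\gamma_0,\ldots,\gamma_r)$ contains an $r$-simplex $F_r\in\I$. For $r=0$ use $(a2)$. Given $F_r$, apply $(a3)$ to $\conv(F_r\cup\{\gamma_{r+1}\})$ and its facet $F_r$. Finally, $F_d$ has nonempty interior in $\D$ and misses $\Fth(E)$.
\end{proof}

For closed sets of books, thinness takes a simple form.

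\begin{thm}\label{thm:closed}
Let $\Phi$ be spanning and let $X\subseteq\D$ be closed. Then the following conditions are equivalent:
\begin{enumerate}
\item Some rule is faithful on $X$;
\item Every book in $X$ is strictly coherent and has an irrational betting odd.
\end{enumerate}
If $\Phi$ is saturated, the rule in (1) can also be taken sound on $\D$.
\end{thm}
\begin{proof}
$(1)\Rightarrow(2)$ is part of Corollary \ref{cor:nowhere}.
\vspace{.2cm}

\noindent$(2)\Rightarrow(1)$. Let $\I$ consist of the rational polyhedra in $\D$ which miss $X$. Conditions $(a1)$ and $(a2)$ are clear. If $S$ and $F$ are as in $(a3)$, then $\conv(F\cup\{z\})$ misses the closed set $X$ for every rational $z\in S\setminus F$ close enough to $F$. So $\I$ is absorbing and $X$ is thin.

By compactness there is a rational $\varepsilon>0$ with $\delta\geq\varepsilon$ on $X$. By Lemma \ref{lem:holes} (1), the rational polytope $\{\beta\in\D\mid\delta(\beta)\geq\varepsilon\}$ has finitely many holes, and none is in $X$. Around each of them remove an open box with rational vertices which misses $X$. What remains is a rational polyhedron without holes containing $X$, and Theorem \ref{thm:main} applies. If $\Phi$ is saturated, use Proposition \ref{prop:suff} with $P=\D$.
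\end{proof}

\begin{cor}\label{cor:measure}
Let $d=\dim\D\geq1$ and let ${\rm vol}$ be the $d$-dimensional Lebesgue measure on $\D$, normalized so that ${\rm vol}(\D)=1$.
\begin{enumerate}
\item If $\Phi$ is spanning, then $\sup_E{\rm vol}(\Fth(E))=1$, and no rule attains this supremum.
\item If $\Phi$ is not spanning, then ${\rm vol}(\Snd(E))=0$ for every rule $E$.
\end{enumerate}
\end{cor}
\begin{proof}
The set $\Snd(E)$ is closed, so $\Fth(E)$ is Borel by Proposition \ref{prop:nec}. Since $\K\setminus\mathbb{Q}^k$ has volume $1$, it has compact subsets of volume arbitrarily close to $1$. Thus (1) follows from Theorem \ref{thm:closed} and Corollary \ref{cor:nowhere}. Claim (2) follows from Theorem \ref{thm:sound} and Lemma \ref{lem:holes} (2).
\end{proof}

A thin set which is not closed may accumulate at rational books. In dimension two we can say exactly how. For $w\neq0$ let $U_\varepsilon(\gamma,w)$ be the open set of all $\beta$ such that $0<|\beta-\gamma|<\varepsilon$ and the angle between $\beta-\gamma$ and $w$ is less than $\varepsilon$. We say that $w$ is {\em tangent to $X$ at $\gamma$} if $U_\varepsilon(\gamma,w)$ meets $X$ for every $\varepsilon>0$. Condition (2) below is akin to the one which characterizes strong semisimplicity in \cite{BM}.

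\begin{thm}\label{thm:plane}
Let $\Phi$ be saturated, let $\dim\D=2$, and let $X$ be a set of books with $\cl X\subseteq\K$. Then the following conditions are equivalent:
\begin{enumerate}
\item Some rule is faithful on $X$;
\item $X$ has no rational point, and no rational vector is tangent to $X$ at a rational point.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem \ref{thm:main}, condition (1) says that $X$ is thin.
\vspace{.2cm}

\noindent$(1)\Rightarrow(2)$. Let $\I$ be absorbing with $X\cap|\I|=\emptyset$. By $(a2)$, $X$ has no rational point. Suppose that a rational $w$ is tangent to $X$ at a rational $\gamma$. Then $\gamma\in\relint\D$ and $w$ is parallel to $\D$. By $(a2)$ and $(a3)$, some segment $F\subseteq\relint\D$ issuing from $\gamma$ in direction $w$ belongs to $\I$.

Apply $(a3)$ to two triangles with edge $F$, one on each side of it. On each side, one of the finitely many covering triangles contains points of $F\setminus\{\gamma\}$ arbitrarily close to $\gamma$, and hence an initial segment of $F$. These two triangles belong to $\I$ and cover $U_\varepsilon(\gamma,w)\cap\D$ for small $\varepsilon$. This contradicts tangency.
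\vspace{.2cm}

\noindent$(2)\Rightarrow(1)$. Let $\I$ consist of the rational polyhedra in $\D$ whose intersection with $\cl X$ is a finite set of rational points. Then $X\cap|\I|=\emptyset$, and $(a1)$ and $(a2)$ hold. For all rational $\gamma$ and $w\neq0$, some open set $U_\varepsilon(\gamma,w)$ misses $X$, and therefore misses $\cl X$. This gives $(a3)$ for $r=1$.

For $r=2$, cut the segment $F$ at its finitely many points in $\cl X$. Let $F'=\conv(\gamma,\gamma')$ be one of the pieces. Choose $\varepsilon$ so that $U_\varepsilon(\gamma,\gamma'-\gamma)$ and $U_\varepsilon(\gamma',\gamma-\gamma')$ miss $\cl X$. The points of $F'$ at distance at least $\varepsilon/2$ from both ends form a compact set which also misses $\cl X$. Hence, for rational $z\in\relint S$ close enough to the midpoint of $F'$, the triangle $\conv(\gamma,\gamma',z)$ meets $\cl X$ at most in $\gamma$ and $\gamma'$. These triangles belong to $\I$ and cover $F$.
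\end{proof}

\begin{example}\label{ex:curves}
If $\Phi=\{x_1,\ldots,x_n\}$, then $\D=[0,1]^n$. The rule $E_g=g$ is sound everywhere, so $\Phi$ is saturated. For $n=2$, consider the two arcs
$$\langle\tfrac12+\tau,\ \tfrac12+\sqrt2\,\tau\rangle\qquad\mbox{and}\qquad\langle\tfrac12+\tau,\ \tfrac12+\sqrt2\,\tau^2\rangle,\qquad0<\tau\leq\tfrac14.$$
Both consist of strictly coherent books, and neither contains a rational one. By Theorem \ref{thm:plane}, some rule is faithful on the first arc, and no rule is faithful on the second.

The restriction to dimension two is needed. For $n=3$, the arc
$$\langle\tfrac12+\tau,\ \tfrac12+\tau^2,\ \tfrac12+\sqrt2\,\tau^2\rangle,\qquad0<\tau\leq\tfrac14,$$
has a rational tangent at the center of the cube. Write $(\sqrt2-1)^j=a_j+b_j\sqrt2$ with $a_j,b_j\in\mathbb{Z}$, and put $t_j=|a_j(2p_2-1)+b_j(2p_3-1)|$. On the arc, $t_j=2(\sqrt2-1)^j\tau^2$. So there $t_0\leq\delta$ and $0<2t_{j+1}\leq t_j$. By Lemma \ref{lem:correct} and Proposition \ref{prop:thin} the arc is thin, and some rule is faithful on it.
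\hfill$\Box$
\end{example}

\section{Conclusion}

We have determined, for every finite set of \luk\ events, the sets of books whose extension to a state, or to a faithful state, can be defined by formulas in the betting odds. The two notions of coherence behave differently. All coherent books can be extended by one rule exactly when the events are saturated. No rule extends all strictly coherent books faithfully, although for spanning events with $\dim\D\geq1$ the exceptions can be given arbitrarily small volume. By Remark \ref{rem:division}, the difference disappears once division by integers is added to the language.

Two problems are left open. The first is the computational complexity of the decision problem of Corollary \ref{cor:saturated}. The second is to describe thin sets in dimension three and above by higher-order tangents. Example \ref{ex:curves} shows that the planar criterion does not carry over unchanged.

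\end{document}
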